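# The price of testing hypotheses via orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dharamshi, Zou and Witten test a hypothesis about $X\in\mathbb R^p$ by forming $X^{(1)}=X+W$ and $X^{(2)}=X-W$, and checking the null conditional mean of $X^{(2)}$ given $X^{(1)}$. The noise is drawn once, before the analyst knows what to look for, and only one conditional mean is examined. We ask how many times more observations this requires than the Neyman–Pearson test, with the best noise and the worst alternative. The answer is of order $\log p$. One explicit noise design attains this factor in finite samples, for all well-conditioned log-concave nulls and all alternatives with a density. For a Gaussian null, no additive noise does better, however irregular it is. Gaussian noise alone pays an infinite factor, whatever variances are used. The upper bound extends to independent counts, including zero-inflated Poisson data.

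## 1 Introduction

When a test gives up part of the likelihood in return for wider validity, it is customary to ask how much it can lose. The best-known answer is due to Hodges and Lehmann (1956): the efficiency of the Wilcoxon test relative to the $t$-test never falls below $0.864$. We ask for a guarantee of this kind for the orthogonalization tests of Dharamshi, Zou and Witten (2026), hereafter DZW.

Formally, let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^p$, and consider $H_0:X\sim P$. DZW draw symmetric noise $W$, set $X^{(1)}=X+W$ and $X^{(2)}=X-W$, and test whether $X^{(2)}-\mathbb E_P[X^{(2)}\mid X^{(1)}]$ is orthogonal to a test function $g(X^{(1)})$. Data fission (Leiner et al., 2025) needs the whole conditional law of the second fold, whereas this method needs only its mean.

The two tuning choices play different roles. The function $g$ may be chosen after looking at $X^{(1)}$, but the noise must be chosen first. We therefore define the *price* of a noise as the largest ratio, over all alternatives, between the sample size of the best orthogonalization test and that of the likelihood ratio test.

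It is not clear that any noise has a finite price, since adding noise tends to erase fine features of the alternative. We show that *the smallest possible price for a Gaussian null is of order $\log p$*, and that the upper bound holds for every well-conditioned log-concave null. In particular, the price is bounded in fixed dimension, however rough or rare the departure from the null.

DZW (Section 3.4) compute the asymptotic power for a given noise, test function and alternative, and offer heuristics for tuning. For a given noise, the best local power follows from the theory of conditional moment restrictions (Chamberlain, 1987). Neither result is uniform over alternatives or optimizes over noises.

The closest uniform results concern denoising. Verdú (2010) expresses relative entropy as a discrepancy between posterior means, integrated over *all* Gaussian noise levels. Koehler et al. (2023) and Qin and Risteski (2024) compare score matching with maximum likelihood, with factors that depend on isoperimetry and on the smoothness of the model. Chewi et al. (2025) obtain asymptotic efficiency in parametric models by integrating over the noise and its level. Here each observation is noised only once, as inference conditional on $X^{(1)}$ requires, and no smoothness is assumed of the alternative.

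Section 2 defines the price. Section 3 constructs the noise, and Section 4 gives the matching lower bound. Section 5 treats count data, and Section 6 discusses limitations. All proofs are in the supplement.

## 2 Measuring the cost of orthogonalization

The letters $c$ and $C$ denote positive absolute constants. Until Section 5, the null $P$ has density $f=e^{-V}$, where $V$ is twice continuously differentiable and

$$\alpha I\preceq\nabla^2V\preceq\beta I,\qquad \alpha>0,\qquad \kappa=\beta/\alpha. \tag{1}$$

An alternative is any $Q\ne P$ with a density. We write $\ell=dQ/dP$ and $H^2(P,Q)=\mathbb E_P(\sqrt\ell-1)^2$.

A *design* $\mathcal D$ draws a label $L$ and then noise $W\sim R_L$, independently of $X$ and afresh for each observation. The analyst sees the label. The laws $R_L$ are arbitrary, and a constant label gives the setting of DZW. Put $Z=(L,X^{(1)})$. Under $P$, the law of $X$ given $Z=z=(l,y)$ is

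$$\mu_z(A)=\frac{\int 1_A(y-w)f(y-w)\,R_l(dw)}{\int f(y-w)\,R_l(dw)}.$$

Let $m(z)$ and $\Sigma(z)$ be its mean and covariance. The orthogonalized second fold equals $2\{X-m(Z)\}$. Every linear combination of orthogonality moments is therefore the mean of a statistic

$$T_g=g(Z)^\top\{X-m(Z)\},\qquad\text{with null conditional variance}\quad v_g=g(Z)^\top\Sigma(Z)g(Z).$$

Since $X$ can be recovered from the two folds, we must say what it means for a test to rely on orthogonality alone. Let $\mathcal N$ be the set of all laws of $(Z,X)$ under which

$$\mathbb E[X\mid Z]=m(Z)\qquad\text{and}\qquad \operatorname{Cov}(X\mid Z)\preceq2\Sigma(Z).$$

The first condition is DZW's hypothesis $H_0'(g)$ for all $g$ at once. The second supplies the variance control needed to test a mean.

Let $n_{\mathcal D}(P,Q)$ be the least $n$ for which some test based on $n$ copies of $(Z,X)$ has size at most $0.05$ on $\mathcal N$ and power at least $0.95$ when $X\sim Q$. Let $n^*(P,Q)$ be the corresponding number when size is controlled only at $P$. The standard Hellinger bounds give

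$$0.81/H^2(P,Q)\le n^*(P,Q)\le 8/H^2(P,Q). \tag{2}$$

Our object of study is

$$\operatorname{Price}(\mathcal D,P)=\sup_Q\frac{n_{\mathcal D}(P,Q)}{n^*(P,Q)}\ \ge 1.$$

Both tests may depend on $Q$, but the design may not. All of our upper bounds are attained by the following test.

**Algorithm 1** (Testing an orthogonality moment).

Input: data $X_1,\dots,X_n$, a design, a null $P$, and a test function $g$.

1. Draw $(L_i,W_i)$ from the design and form $Z_i$.
2. Reject if $\sum_iT_g(Z_i,X_i)>\{40\sum_iv_g(Z_i)\}^{1/2}$.

Its power is governed by

$$\Lambda_{\mathcal D}(P,Q)=\sup_g\frac{(\mathbb E_QT_g)^2}{\mathbb E_Q[T_g^2+v_g]}=\sup_g\ \mathbb E_Q\big[2T_g-T_g^2-v_g\big], \tag{3}$$

where $g$ ranges over functions with $\mathbb E_Q[T_g^2+v_g]<\infty$, and $0/0=0$.

**Proposition 1.** *Under every law in $\mathcal N$, Algorithm 1 rejects with probability at most $0.05$ conditionally on $Z_1,\dots,Z_n$, even if $g$ is selected using these variables. Moreover, $n_{\mathcal D}(P,Q)\le C/\Lambda_{\mathcal D}(P,Q)$.*

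For lower bounds, let $\Pi_z$ be the orthogonal projection in $L^2(\mu_z)$ onto the span of the coordinates of $x-m(z)$. For a bounded real or complex function $s$, define

$$\mathcal I_{\mathcal D}(s)=\mathbb E_P\|\Pi_Zs\|^2_{L^2(\mu_Z)}.$$

This is Chamberlain's information for the score $s$.

**Proposition 2.** *Let $s$ be real and nonzero in $L^2(P)$, with $|s|\le1$ and $\mathbb E_Ps=0$. Let $dQ_\epsilon=(1+\epsilon s)\,dP$. Then*

$$\liminf_{\epsilon\downarrow0}\frac{n_{\mathcal D}(P,Q_\epsilon)}{n^*(P,Q_\epsilon)}\ge\frac{\mathbb E_Ps^2}{16\,\mathcal I_{\mathcal D}(s)}.$$

**Remark 1.** The same quantities describe DZW's Wald statistic. Its best noncentrality per observation is $\sup_g(\mathbb E_QT_g)^2/\operatorname{Var}_QT_g$, which is at least $\Lambda_{\mathcal D}(P,Q)$. For $Q=Q_\epsilon$ it is at most $\epsilon^2\mathcal I_{\mathcal D}(s)/(1-\epsilon)$, by Cauchy–Schwarz.

**Example 1.** Let $P=N_p(0,I)$, $W\sim N_p(0,\sigma^2I)$ and $e_\omega(x)=\exp(i\omega^\top x)$. With $v=\sigma^2/(1+\sigma^2)$, direct calculation gives

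$$\mathcal I_{\mathcal D}(e_\omega)=v|\omega|^2\exp(-v|\omega|^2).$$

A single Gaussian noise is thus sensitive to only a few octaves of frequencies.

## 3 Choosing the noise

Example 1 suggests a geometric sequence of variances, as used in generative modelling by Song and Ermon (2019). Covering all frequencies in this way would take infinitely many levels. However, a single two-point noise can replace all but the first $O(\log(2\kappa p))$ of them.

**Algorithm 2** (The ladder design).

Input: $p$, $\alpha$ and $\beta$. Set $J=\lceil\log_2(2\kappa p)\rceil$ and $t_j=\alpha(2^j-1)$.

1. Draw $j$ uniformly from $\{0,1,\dots,J\}$.
2. If $j\ge1$, draw $W\sim N_p(0,I/t_j)$ and record the label $j$.
3. If $j=0$, draw $A\sim N_p(0,I/(\beta p))$ and record the label $(0,A)$. Set $W=\pm A/2$ with a fair random sign.

Given its label, each observation receives symmetric noise, as in DZW.

**Theorem 1** (Uniform efficiency of Algorithm 2). *For the ladder design, every $P$ satisfying (1), and every alternative $Q$,*

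$$\Lambda_{\mathcal D}(P,Q)\ge\frac{c\,H^2(P,Q)}{\log(2\kappa p)}.$$

*Consequently, $\operatorname{Price}(\mathcal D,P)\le C\log(2\kappa p)$.*

The proof has three parts. Let $Z_j$ and $\Lambda_j$ denote $Z$ and (3) when only level $j$ is used. First, the Gaussian levels together capture the Hellinger distance that survives at the finest of them.

**Lemma 1.** *We have $\mathbb E_P\big(\sqrt{\mathbb E_P[\ell\mid Z_J]}-1\big)^2\le66\sum_{j=1}^J\Lambda_j$.*

An integral formula over noise levels does not suffice here. The likelihood ratio may change abruptly between two levels, and the variance under an arbitrary $Q$ must be controlled. We solve a linear differential equation that carries the evidence gathered over a whole octave to its endpoint.

Second, on a two-point set every function is affine, so the conditional mean loses nothing.

**Lemma 2.** *If every $\mu_z$ is supported on at most two points, then $\Lambda_{\mathcal D}(P,Q)\ge\mathbb E_P\operatorname{Var}_P(\sqrt\ell\mid Z)$.*

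Third, level $0$ sees whatever the finest Gaussian level leaves unresolved.

**Lemma 3.** *For every real $s\in L^2(P)$, we have $\mathbb E_P\operatorname{Var}_P(s\mid Z_J)\le C\,\mathbb E_P\operatorname{Var}_P(s\mid Z_0)$.*

**Remark 2.** Resampling $X$ given $Z_0$ is one step of Barker's (1965) Markov chain. The same two-point posterior appears in conditional noise-contrastive estimation (Ceylan and Gutmann, 2018). The proof of Lemma 3 starts from the close-coupling argument of Andrieu et al. (2024).

## 4 Showing that the logarithm is unavoidable

In this section $P=N_p(0,I)$. Neither ingredient of Algorithm 2 suffices alone.

**Proposition 3.** *If every $R_L$ has a Lebesgue density, then $\operatorname{Price}(\mathcal D,P)=\infty$. If every $R_L$ is supported on two points, then $\operatorname{Price}(\mathcal D,P)\ge cp$.*

More exotic noise might seem to avoid the logarithm. If the posterior were spread over a few widely separated atoms, linear functions would detect all frequencies at once. The next theorem shows that no noise can achieve this. Let $\omega_k\sim N_p(0,kI/p)$, so that $|\omega_k|^2\approx k$.

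**Theorem 2** (Every design covers boundedly many low octaves). *For every design,*

$$\int_1^{p^{1/12}}\mathbb E\,\mathcal I_{\mathcal D}(e_{\omega_k})\,\frac{dk}k\le C.$$

Combining the two theorems answers our question.

**Corollary 1** (The price of orthogonalization). *For every $p\ge1$,*

$$c\log(2p)\le\inf_{\mathcal D}\operatorname{Price}\big(\mathcal D,N_p(0,I)\big)\le C\log(2p).$$

*The lower bound holds even if the alternatives are restricted to $dQ=\{1+\epsilon\sin(\omega^\top x)\}\,dP$.*

The reason for Theorem 2 is geometric. Whatever the noise, most pairs of posterior draws are nearly the same distance apart. Since $\Pi_z$ has rank at most $p$, the response at frequency $\sqrt k$ is then close to an exponential in $k$ times a polynomial of bounded degree. Such a function, if bounded and zero at the origin, cannot stay large over many octaves. The geometric input is as follows.

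**Lemma 4.** *Let $\Delta=p^{5/6}/3$ and $d_z(x)=|x|^2-2x^\top m(z)+p$. For every design, with probability at least $1-Cp^{-1/10}$ under $P$,*

$$\mu_Z\big\{x':\big||X-x'|^2-d_Z(X)\big|>\Delta\big\}\le2p^{-2}. \tag{4}$$

This is a form of overlap concentration. We use the convexity argument familiar from that literature (see Barbier, 2021), with the fluctuations of $|X|$ in place of an external perturbation.

## 5 Extension to count data

DZW's main application has independent zero-inflated Poisson coordinates. Let $P=P_1\otimes\cdots\otimes P_p$, with each $P_i$ positive on $\mathbb N=\{0,1,\dots\}$, and let $Q\neq P$ be any law on $\mathbb N^p$. The definitions of Section 2, Proposition 1 and Lemma 2 apply with mass functions in place of densities.

Let $\varepsilon$ be a fair random sign. Suppose that $\gamma>0$ satisfies

$$\mathbb E_P\operatorname{Var}_P\{s(X_i)\mid X_i+\varepsilon/2\}\ge\gamma\operatorname{Var}_Ps(X_i)\qquad\text{for all coordinates } i\text{ and all }s\in L^2(P_i). \tag{5}$$

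**Algorithm 3** (The ladder design for counts).

Input: $p$. Set $J=\lceil\log_2(2p)\rceil$.

1. Draw $j$ uniformly from $\{0,1,\dots,J\}$.
2. If $j\ge1$, put each coordinate in a set $S$ independently with probability $2^{-j}$. If $j=0$, let $S$ consist of one uniformly chosen coordinate.
3. Record the label $(j,S)$. Let $W$ have independent fair entries $\pm1/2$ on $S$ and zeros elsewhere.

**Theorem 3** (Uniform efficiency of Algorithm 3). *Under (5), this design has $\operatorname{Price}(\mathcal D,P)\le C\gamma^{-1}\log(2p)$. A marginal $P_i$ satisfies (5) for some $\gamma>0$ whenever $\limsup_{x\to\infty}P_i(x+1)/P_i(x)<1$.*

The last condition covers Poisson and negative binomial marginals, with or without zero inflation. The alternative may have arbitrary dependence between coordinates.

## 6 Discussion

Replacing a null hypothesis by an orthogonality condition can cost arbitrarily much with Gaussian noise. With a suitable design it costs a factor of order $\log p$, and the test retains its level conditionally on the first fold. For a Gaussian null, no choice of noise removes this factor.

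The results concern simple nulls. They give the power available to an analyst who chooses $g$ well, and do not account for the cost of learning $g$. We have not optimized the constants, and our lower bound improves on the trivial one only for very large $p$. We do not know whether the dependence on $\kappa$ in Theorem 1, or the logarithm in Theorem 3, is necessary.

# Supplementary Materials

## A Proofs of technical results

We use the inequality of Brascamp and Lieb (1976): under a density $e^{-U}$ with $\nabla^2U\succeq\lambda I$, every Lipschitz $\phi$ satisfies $\operatorname{Var}\phi\le\mathbb E|\nabla\phi|^2/\lambda$.

Also, if $\ell_Z=\mathbb E_P[\ell\mid Z]$, then $\mathbb E_P[\sqrt\ell\mid Z]\le\sqrt{\ell_Z}$, and hence

$$\mathbb E_P(\sqrt\ell-\sqrt{\ell_Z})^2=2\,\mathbb E_P\big[\ell_Z-\sqrt{\ell_Z}\,\mathbb E_P[\sqrt\ell\mid Z]\big]\le2\,\mathbb E_P\operatorname{Var}_P(\sqrt\ell\mid Z). \tag{6}$$

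### A.1 Proof of Proposition 1

Given $Z_1,\dots,Z_n$, the sum $\sum_iT_g$ has mean zero and variance at most $2\sum_iv_g$. Chebyshev's inequality gives the level.

Write $\Lambda=\Lambda_{\mathcal D}(P,Q)\le1$ and suppose $\Lambda>0$. Choose $g$ with $\theta=\mathbb E_QT_g>0$ and $\mathbb E_Q[T_g^2+v_g]\le2\theta^2/\Lambda$. The test can accept only if $\sum_iT_g\le n\theta/2$ or $40\sum_iv_g>n^2\theta^2/4$. By Chebyshev's and Markov's inequalities, these events have total $Q$-probability at most $328/(n\Lambda)$. ∎

### A.2 Proof of Proposition 2

We construct a member of $\mathcal N$ close to the alternative. Expectations are under $P$, and $+$ denotes the pseudo-inverse. Let

$$\xi=\{\Sigma(Z)^+\}^{1/2}\{X-m(Z)\},\qquad \Gamma=\mathbb E[\xi\xi^\top\mid Z],\qquad b=\mathbb E[\xi s\mid Z].$$

Then $\Gamma$ is a projection and $|b|^2=\|\Pi_Zs\|^2\le1$. Set

$$\xi_N=\xi1_{|\xi|\le N}-\mathbb E[\xi1_{|\xi|\le N}\mid Z],\qquad A_N=\mathbb E[\xi\xi^\top1_{|\xi|\le N}\mid Z]\uparrow\Gamma.$$

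Define $s_N=s-\xi_N^\top A_N^+b$ on the event $\{A_N\succeq\Gamma/2\}$, and $s_N=\mathbb E[s\mid Z]$ elsewhere. Then $|s_N|\le1+4N$, $\mathbb Es_N=0$ and $\mathbb E[\xi s_N\mid Z]=0$.

The quantity $\mathbb E[(s-s_N)^2\mid Z]$ is at most $b^\top A_N^+b\le2$ on this event and at most $1$ elsewhere. Bounded convergence gives $\limsup_N\mathbb E(s-s_N)^2\le\mathcal I_{\mathcal D}(s)$.

Suppose $\epsilon(1+4N)\le1/3$, and tilt the null law of $(Z,X)$ by $1+\epsilon s_N$. The resulting conditional law of $X$ has mean $m(Z)$ and density at most $2$ with respect to $\mu_Z$. The tilted law therefore lies in $\mathcal N$.

Its squared Hellinger distance from the law of $(Z,X)$ under $Q_\epsilon$ is at most $\frac38\epsilon^2\mathbb E(s-s_N)^2$. The lower bound in (2), applied to this pair, gives

$$n_{\mathcal D}(P,Q_\epsilon)\ge\frac{2}{\epsilon^2\,\mathbb E(s-s_N)^2}.$$

The upper bound in (2) gives $n^*(P,Q_\epsilon)\le(32+o(1))/(\epsilon^2\mathbb Es^2)$. Let $\epsilon\downarrow0$ and then $N\to\infty$. ∎

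### A.3 Proof of Lemma 1

Let $\eta_t=tX+B_t$, where $B$ is a Brownian motion independent of $X$, and let $\mathcal F_t$ be the filtration of $\eta$. We may take $Z_j=\eta_{t_j}/t_j$. Given $\eta_t$, the earlier path is a Brownian bridge independent of $X$.

Under $P$, the law of $X$ given $\mathcal F_t$ has density proportional to $f(x)\exp(\eta_t^\top x-t|x|^2/2)$. Call its mean and covariance $m_t$ and $\Sigma_t$. Brascamp–Lieb gives $\Sigma_t\preceq I/(\alpha+t)$.

We use the standard filtering equations (Liptser and Shiryaev, 2001), which also underlie stochastic localization (Eldan, 2013). Under $P$, the process defined by

$$d\tilde B_t=d\eta_t-m_t\,dt=(X-m_t)\,dt+dB_t$$

is an $\mathcal F_t$-Brownian motion, and $dm_t=\Sigma_t\,d\tilde B_t$. Since $m_t$ is a Lipschitz function of $\eta_t$, the process $\tilde B$ generates $\mathcal F_t$.

*Stopping the likelihood ratio.* The martingale $\ell_t=\mathbb E_P[\ell\mid\mathcal F_t]$ is continuous and starts at $1$. Let $\tau$ be the first time it equals $2$, and write

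$$M_t=\ell_{t\wedge\tau}=1+\int_0^ta_r^\top d\tilde B_r,$$

with $a$ vanishing after $\tau$. Put $D_j=M_{t_j}-M_{t_{j-1}}$ and $\chi_j=\mathbb E_PD_j^2$.

On $\{\tau>t_J\}$ we have $(\sqrt{\ell_{t_J}}-1)^2\le(M_{t_J}-1)^2$. On the complement we have $(M_{t_J}-1)^2=1$, while $(\sqrt{\ell_{t_J}}-1)^2\le\ell_{t_J}+1$, which has conditional mean $3$ given $\mathcal F_\tau$. Therefore

$$\mathbb E_P(\sqrt{\ell_{t_J}}-1)^2\le3\,\mathbb E_P(M_{t_J}-1)^2=3\sum_{j=1}^J\chi_j. \tag{7}$$

Fix $j$, and let $\|\cdot\|$ be the norm of $L^2[t_{j-1},t_j]$. On $\mathcal F_{t_j\wedge\tau}$, the likelihood ratio of $Q$ to $P$ is $M_{t_j}\le2$. Thus

$$\mathbb E_QD_j=\chi_j,\qquad \mathbb E_QD_j^2\le2\chi_j,\qquad\mathbb E_Q\|a\|^2\le2\chi_j.$$

*Carrying the increment to time $t_j$.* Solve $\dot u_t=\Sigma_tu_t+a_t$ with $u_{t_{j-1}}=0$. Since $|u_t|^2\le(t-t_{j-1})\|\dot u\|^2$,

$$\|\Sigma u\|^2\le\|\dot u\|^2\int_{t_{j-1}}^{t_j}\frac{t-t_{j-1}}{(\alpha+t)^2}\,dt=(\log2-\tfrac12)\|\dot u\|^2\le\tfrac14\|\dot u\|^2.$$

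Hence $\|\dot u\|\le2\|a\|$ and $\mathbb E_Q\|\dot u\|^2\le8\chi_j$. The product rule gives

$$d\{u_t^\top(X-m_t)\}=\dot u_t^\top(d\tilde B_t-dB_t)-(\dot u_t-a_t)^\top d\tilde B_t=dM_t-\dot u_t^\top dB_t.$$

Consequently,

$$\tilde T:=u_{t_j}^\top(X-m_{t_j})=D_j-\int_{t_{j-1}}^{t_j}\dot u_t^\top dB_t.$$

This identity also holds under $Q\ll P$, where $B$ remains a Brownian motion for the filtration $\sigma(X)\vee\mathcal F_t$. It follows that $\mathbb E_Q\tilde T=\chi_j$ and

$$\mathbb E_Q\tilde T^2\le(\sqrt{2\chi_j}+\sqrt{8\chi_j})^2=18\chi_j,\qquad \mathbb E_Q[u_{t_j}^\top\Sigma_{t_j}u_{t_j}]\le\tfrac12\mathbb E_Q\|\dot u\|^2\le4\chi_j.$$

Set $g(Z_j)=\mathbb E_Q[u_{t_j}\mid Z_j]$. The bridge property gives $T_g=\mathbb E_Q[\tilde T\mid X,Z_j]$. So $\mathbb E_QT_g=\chi_j$, and Jensen's inequality gives $\mathbb E_Q[T_g^2+v_g]\le22\chi_j$. Hence $\Lambda_j\ge\chi_j/22$, and (7) completes the proof. ∎

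### A.4 Proof of Lemma 2

Condition on $Z$. If $\mu_Z$ is a point mass or $\ell_Z=0$, take $g=0$. Otherwise, let the atoms $x,x'$ have probabilities $\pi,\pi'$ under $P$. Their probabilities under $Q$ are $\rho=\pi\ell(x)/\ell_Z$ and $\rho'=\pi'\ell(x')/\ell_Z$.

For any $\lambda$, the statistic $T=\lambda(1_{X=x}-\pi)$ has the form $T_g$, and

$$\mathbb E_Q[2T-T^2-v_g\mid Z]=2\lambda(\rho\pi'-\pi\rho')-\lambda^2(\rho\pi'+\pi\rho').$$

The maximum over $\lambda$ is at most $1$ and equals

$$\frac{\pi\pi'}{\ell_Z}\,\frac{\{\ell(x)-\ell(x')\}^2}{\ell(x)+\ell(x')}\ \ge\ \frac{\pi\pi'}{\ell_Z}\big\{\sqrt{\ell(x)}-\sqrt{\ell(x')}\big\}^2=\frac{\operatorname{Var}_P(\sqrt\ell\mid Z)}{\ell_Z}.$$

Now integrate over $Z$ under $Q$, whose density with respect to its null law is $\ell_Z$. ∎

### A.5 Proof of Lemma 3

By truncation, we may assume that $s$ is bounded. Put $\sigma^2=1/(\beta p)$, and let $\varphi_\sigma$ be the $N_p(0,\sigma^2I)$ density. Define

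$$b(x,y)=\varphi_\sigma(y-x)\frac{f(y)}{f(x)+f(y)},\qquad\psi(x)^2=30\int\{s(x)-s(y)\}^2b(x,y)\,dy,\qquad\psi\ge0.$$

Resampling $X$ given $Z_0$ moves it from $x$ to $y\ne x$ with density $b(x,y)$. Therefore $\mathbb E_P\psi^2=60\,\mathbb E_P\operatorname{Var}_P(s\mid Z_0)$.

By (1), $V(x+A)+V(x-A)-2V(x)\le\beta|A|^2$. With probability at least $1/2$ we have $\beta|A|^2\le2$, and then at least one of $f(x\pm A)$ is at least $f(x)/e$. Thus, for every $x$,

$$\int b(x,y)\,dy\ge\frac1{4(1+e)}\ge\frac1{15}.$$

Let $r=\sigma/30$, and suppose that $|x-x'|\le2r$ and $f(x)\ge f(x')$. The two Gaussian proposals are within $1/30$ in total variation, and the second factor of $b$ is no larger at $x$ than at $x'$. Hence $\int\min\{b(x,y),b(x',y)\}\,dy\ge1/30$. Minkowski's inequality for this common part gives

$$|s(x)-s(x')|\le\psi(x)+\psi(x')\qquad\text{whenever }|x-x'|\le2r. \tag{8}$$

We now smooth $s$. Define

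$$u_\rho(x)=\sup_{|y-x|<\rho}\{s(y)-\psi(y)\},\qquad\phi(x)=\frac1r\int_0^ru_\rho(x)\,d\rho.$$

By (8), $|u_\rho-s|\le\psi$ for $0<\rho\le2r$, so $|\phi-s|\le\psi$. If $|x'-x|=\delta\le r$, then $u_\rho(x')\le u_{\rho+\delta}(x)$, and so

$$\phi(x')-\phi(x)\le\frac1r\Big\{\int_r^{r+\delta}u_\rho(x)\,d\rho-\int_0^\delta u_\rho(x)\,d\rho\Big\}\le\frac{2\delta\psi(x)}r.$$

Since $\psi$ is bounded, $\phi$ is Lipschitz, and $|\nabla\phi|\le2\psi/r$ almost everywhere.

The posterior given $Z_J$ has curvature at least $\alpha+t_J\ge\sigma^{-2}$. Brascamp–Lieb therefore yields

$$\mathbb E_P\operatorname{Var}_P(s\mid Z_J)\le2\,\mathbb E_P(s-\phi)^2+2\sigma^2\,\mathbb E_P|\nabla\phi|^2\le C\,\mathbb E_P\psi^2.\qquad∎$$

### A.6 Proof of Theorem 1

The test function can be chosen separately at each level. The second form of (3) thus gives $\Lambda_{\mathcal D}=(J+1)^{-1}\sum_{j=0}^J\Lambda_j$. By (6) and Lemmas 1–3,

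$$H^2(P,Q)\le2\,\mathbb E_P(\sqrt\ell-\sqrt{\ell_{Z_J}})^2+2\,\mathbb E_P(\sqrt{\ell_{Z_J}}-1)^2\le C\Lambda_0+132\sum_{j=1}^J\Lambda_j.$$

This proves the first claim. The second follows from Proposition 1 and (2). ∎

### A.7 Proof of Proposition 3

For $s(x)=\sin(\omega^\top x)$, we have

$$\mathbb E_Ps=0,\qquad\mathbb E_Ps^2=\tfrac12(1-e^{-2|\omega|^2}),\qquad\mathcal I_{\mathcal D}(s)\le\mathcal I_{\mathcal D}(e_\omega), \tag{9}$$

where the inequality holds because $\Pi_z$ is real.

If the noise has a density, so does $\mu_z$. The Riemann–Lebesgue lemma then gives $\|\Pi_ze_\omega\|\to0$ as $|\omega|\to\infty$. Bounded convergence and Proposition 2 prove the first claim.

Now suppose that the two atoms of the noise are at distance $d$. Estimating $X$ by the candidate of smaller norm has mean squared error $d^2\Phi(-d/2)\le C$. Hence

$$\sum_{i=1}^p\mathcal I_{\mathcal D}(\sin x_i)\le\sum_{i=1}^p\mathbb E_P\operatorname{Var}_P(\sin X_i\mid Z)\le\mathbb E_P\operatorname{tr}\Sigma(Z)\le C.$$

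Apply Proposition 2 to the smallest summand on the left. ∎

### A.8 Proof of Lemma 4

We may assume that $p$ is large. Condition on the label, and call the noise law $R$. Write $X=\rho U$ with $\rho=|X|$. The smooth convex function

$$\Psi(\lambda)=\log\int\exp\{\lambda U^\top(w-W)-|w-W|^2/2\}\,R(dw)$$

depends only on $(U,W)$, so it is independent of $\rho$. The formula for $\mu_Z$ gives

$$\Psi(\rho+\lambda)-\Psi(\rho)=\log\int e^{\lambda U^\top(X-x')}\mu_Z(dx'),\qquad\Psi'(\rho)=U^\top\{X-m(Z)\}.$$

Both $|X|$ and $\mathbb E[|X|\mid Z]$ have mean at most $\sqrt p$ and variance at most $1$. So, except with probability $2/p$, we have $\rho\le2\sqrt p$ and $|\Psi'(\rho)|\le4\sqrt p$.

Let $a=p^{-3/10}$. The density of $\rho$ is unimodal and bounded by an absolute constant. Shifting it by $\pm a$ therefore changes it by at most $Ca$ in total variation. By independence, $|\Psi'(\rho\pm a)|\le4\sqrt p$ except with probability $Ca$.

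Let $\psi$ be $\Psi'$ clipped to $[-4\sqrt p,4\sqrt p]$. Since $\psi$ is nondecreasing, $\int\{\psi(\lambda+a)-\psi(\lambda-a)\}\,d\lambda\le16a\sqrt p$. Hence

$$\mathbb E\{\psi(\rho+a)-\psi(\rho-a)\}\le Ca\sqrt p.$$

By Markov's inequality, outside an event of probability $Ca^2\sqrt p=Cp^{-1/10}$ we have both $\rho\le2\sqrt p$ and $\Psi'(\rho+a)-\Psi'(\rho-a)\le1/a$. Convexity then gives

$$\log\int e^{\pm aU^\top(m(Z)-x')}\mu_Z(dx')=\Psi(\rho\pm a)-\Psi(\rho)\mp a\Psi'(\rho)\le1.$$

It follows that

$$\mu_Z\{x':|X^\top(x'-m(Z))|>\Delta/4\}\le2\exp(1-p^{1/30}/24)\le p^{-2}.$$

Next, $\mu_Z\{x':||x'|^2-p|>\Delta/2\}$ has expectation $\Pr(|\chi_p^2-p|>\Delta/2)\le p^{-3}$. It is therefore at most $p^{-2}$ except with probability $1/p$. The lemma follows from the identity

$$|X-x'|^2-d_Z(X)=(|x'|^2-p)-2X^\top\{x'-m(Z)\}.\qquad∎$$

### A.9 Proof of Theorem 2

Put $K=p^{1/12}$. Fix $z$ and drop it from the notation. Let $G_0$ be the set of $x$ for which (4) holds with $X=x$, and let $\theta=\mu(G_0^c)$. We show that

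$$\int_1^K\mathbb E\|\Pi e_{\omega_k}\|^2\,\frac{dk}k\le C+C\theta\log p. \tag{10}$$

The theorem follows by averaging over $Z$, since $\mathbb E\theta\le Cp^{-1/10}$ by Lemma 4. As $\|\Pi e_\omega\|\le1$, we may assume $\theta\le1/2$.

*Finding a common distance.* If $x,x'\in G_0$ and $|d(x)-d(x')|>2\Delta$, then $|x-x'|^2$ differs from one of $d(x),d(x')$ by more than $\Delta$. Such pairs have $\mu\otimes\mu$-measure at most $4p^{-2}$. Hence there is an $x_0\in G_0$ for which

$$G=\{x\in G_0:|d(x)-d(x_0)|\le2\Delta\}\qquad\text{satisfies}\qquad\mu(G^c)\le\theta+8p^{-2}.$$

Let $\delta=\max\{d(x_0),0\}/(2p)$ and $\zeta(x,x')=|x-x'|^2/(2p)-\delta$. On $G\times G$, outside a set $\mathcal B$ of measure at most $2p^{-2}$, we have $|\zeta|\le3\Delta/(2p)\le p^{-1/6}$.

*Approximating the response.* The projection $\Pi$ has a real kernel with $\iint\Pi(x,x')^2\,d\mu\,d\mu=\operatorname{rank}\Pi\le p$. Define

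$$F(k)=\mathbb E\|\Pi(1_Ge_{\omega_k})\|^2=\iint_{G\times G}\Pi(x,x')\,e^{-k|x-x'|^2/(2p)}\,d\mu\,d\mu.$$

Then $0\le F\le1$. Since $\Pi$ annihilates constants, $F(0)=\|\Pi1_{G^c}\|^2\le\mu(G^c)$.

Let $0\le k\le K$. By Cauchy–Schwarz, $\mathcal B$ contributes at most $\sqrt{2/p}$ to the integral in absolute value. Off $\mathcal B$ we have $|k\zeta|\le p^{-1/12}$. Replacing $e^{-k\zeta}$ there by its Taylor polynomial of degree six changes the integral by at most $\sqrt p\,p^{-7/12}$. So there is a polynomial $q(k)=\sum_{i=0}^6q_ik^i$ with

$$|F(k)-e^{-k\delta}q(k)|\le3p^{-1/12},\qquad0\le k\le K.$$

*Integrating.* Let $k_*=\min(K,1/\delta)$. On $[0,k_*]$ we have $|q|\le4e$. All norms on the polynomials of degree at most six are equivalent, so $|q_i|\le Ck_*^{-i}$. Also $|q_0|\le\mu(G^c)+3p^{-1/12}$. Therefore

$$\int_1^KF(k)\frac{dk}k\le\{\mu(G^c)+6p^{-1/12}\}\log K+C\sum_{i=1}^6\int_0^K(k/k_*)^ie^{-k\delta}\,\frac{dk}k.$$

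The $i$th integral is at most $1/i$ if $k_*=K$, and at most $(i-1)!$ if $k_*=1/\delta$. Finally, $\mathbb E\|\Pi e_{\omega_k}\|^2\le2F(k)+2\mu(G^c)$, which proves (10). ∎

### A.10 Proof of Corollary 1

The upper bound is Theorem 1 with $\kappa=1$. For the lower bound we may assume that $p$ is large, since $n_{\mathcal D}\ge n^*$.

Draw $\log k$ uniformly from $[0,\frac1{12}\log p]$, and then draw $\omega=\omega_k$. Theorem 2 gives $\mathbb E\,\mathcal I_{\mathcal D}(e_\omega)\le C/\log p$, and $|\omega|^2\ge1/2$ with probability at least $1/2$. Some $\omega$ therefore satisfies both $|\omega|^2\ge1/2$ and $\mathcal I_{\mathcal D}(e_\omega)\le2C/\log p$. Apply (9) and Proposition 2. ∎

### A.11 Proof of Theorem 3

We follow the proof of Lemma 1, now revealing coordinates one at a time. Let $Y_i=X_i+\varepsilon_i/2$ for independent fair signs $\varepsilon_i$, and let $\zeta_1,\dots,\zeta_p$ be independent standard exponential variables. Let $\mathcal F_t$ be generated by $Y$ and the pairs $(\zeta_i,X_i)$ with $\zeta_i\le t$. Put $S_t=\{i:\zeta_i>t\}$ and $\ell_t=\mathbb E_P[\ell\mid\mathcal F_t]$.

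At time $t_j=j\log2$, the level-$j$ observation $Z_j$ consists of $S_{t_j}$, the entries of $Y$ on this set, and the entries of $X$ off it. Given $Z_j$, the rest of $\mathcal F_{t_j}$ is independent of $X$.

Let $\xi_i=X_i-\mathbb E_P[X_i\mid Y_i]$ and $v_i=\operatorname{Var}_P(X_i\mid Y_i)$. Under $P$ and given $\mathcal F_t$, the variables $\xi_i$ with $i\in S_t$ are independent, centred, and take at most two values each.

*The two ends of the ladder.* The maximal correlation between two vectors formed from independent pairs is the largest of the pairs' maximal correlations (Witsenhausen, 1975). Thus (5) gives

$$\mathbb E_P(\sqrt\ell-\sqrt{\ell_0})^2\ge\mathbb E_P\operatorname{Var}_P(\sqrt\ell\mid Y)\ge\gamma\operatorname{Var}_P\sqrt\ell\ge\tfrac12\gamma H^2(P,Q).$$

By (6), the Efron–Stein inequality applied given $Z_J$, and Lemma 2,

$$\mathbb E_P(\sqrt\ell-\sqrt{\ell_{t_J}})^2\le2\cdot2^{-J}\sum_{i=1}^p\mathbb E_P\operatorname{Var}_P(\sqrt\ell\mid Y_i,X_{-i})\le2\Lambda_0.$$

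As in Section A.6, it now suffices to prove

$$\mathbb E_P(\sqrt{\ell_{t_J}}-\sqrt{\ell_0})^2\le C\sum_{j=1}^J\Lambda_j. \tag{11}$$

*Stopping the likelihood ratio.* Condition on a value of $Y$ with $\ell_0>0$. Let $r_t=\ell_t/\ell_0$, and define

$$\tau=t_J\wedge\inf\{t:r_t\ge2\},\qquad s=\min(r_\tau,2)-1,\qquad \chi=\mathbb E_Qs-\mathbb E_Ps=\mathbb E_P[(r_\tau-1)s].$$

Splitting according to whether $r_\tau\ge2$, as for (7), gives

$$\mathbb E_Ps^2\le\chi,\qquad Q(r_\tau\ge2)\le2\chi,\qquad\mathbb E_P(\sqrt{r_{t_J}}-1)^2\le3\chi. \tag{12}$$

Let $M_t=\mathbb E_P[s\mid\mathcal F_t]$ and $D_j=M_{t_j}-M_{t_{j-1}}$. Put $N_i(t)=1_{\zeta_i\le t}$ and $\tilde N_i(t)=N_i(t)-t\wedge\zeta_i$. Under both $P$ and $Q$, the $\tilde N_i$ are orthogonal martingales for $\sigma(X)\vee\mathcal F_t$.

Every martingale in the filtration of a marked point process is an integral against its compensated jump measure (Brémaud, 1981). Every function of $\xi_i$ is affine, so

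$$dM=\sum_i\big(a_i\xi_i\,dN_i+b_i\,d\tilde N_i\big)$$

for predictable $a_i,b_i$ that vanish after $\tau$. We take $a_i=0$ if $v_i=0$.

For a vector process $h$, write $\|h\|_*^2=\mathbb E_Q\int_0^{t_J}\sum_{i\in S_t}h_i(t)^2\,dt$. Products of vectors below are coordinatewise. Since $r_t<2$ before $\tau$,

$$\|b\|_*^2+\|a\sqrt v\|_*^2\le2\operatorname{Var}_Ps\le2\chi.$$

The quantity $\|b+a\xi\|_*^2$ is the $Q$-expected sum of the squared jumps of $M$. Jumps that end with $r_t<2$ contribute at most $2\operatorname{Var}_Ps$. There is at most one other jump. It has size at most $2$ and occurs only if $r_\tau\ge2$. The same reasoning applies to the increments $D_j$, with $r_{t_j\wedge\tau}$ in place of $r_t$. By (12),

$$\|b+a\xi\|_*^2\le10\chi,\qquad\sum_j\mathbb E_QD_j^2\le10\chi,\qquad\text{and hence}\qquad\|a\xi\|_*^2\le24\chi.$$

*Carrying the increments.* On each interval $[t_{j-1},t_j]$, solve $\dot u_i=u_i+a_i$ with $u_i(t_{j-1})=0$. Since $(\log2)^2/2<1/4$, the argument of Section A.3 gives $\int\dot u_i^2\le4\int a_i^2$ on every initial subinterval. The product rule gives

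$$\tilde T_j:=\sum_{i\in S_{t_j}}u_i(t_j)\xi_i=D_j-\sum_i\int_{t_{j-1}}^{t_j}(b_i+\dot u_i\xi_i)\,d\tilde N_i.$$

Using the preceding bounds and $u_i(t_j)^2\le\int_{t_{j-1}}^{t_j}\dot u_i^2$, we obtain

$$\sum_j\mathbb E_Q\tilde T_j=\chi,\qquad\sum_j\mathbb E_Q\Big[\tilde T_j^2+\sum_{i\in S_{t_j}}u_i(t_j)^2v_i\Big]\le C\chi.$$

Now average over $Y$ under $Q$. At level $j$, take $g_i=\mathbb E_Q[u_i(t_j)\mid Z_j]$ for $i\in S_{t_j}$, and $g_i=0$ otherwise. Then $T_g=\mathbb E_Q[\tilde T_j\mid X,Z_j]$. Insert a small constant multiple of $g$ into the second form of (3), and apply Jensen's inequality. Together with (12), this gives

$$\sum_{j=1}^J\Lambda_j\ge c\,\mathbb E_Q\chi=c\,\mathbb E_P[\ell_0\chi]\ge\frac c3\,\mathbb E_P(\sqrt{\ell_{t_J}}-\sqrt{\ell_0})^2,$$

which is (11).

*Verifying (5).* Suppose $\limsup_xP_i(x+1)/P_i(x)<1$, and write $\delta_x=s(x+1)-s(x)$. The left side of (5) equals

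$$\frac12\sum_x\frac{P_i(x)P_i(x+1)}{P_i(x)+P_i(x+1)}\,\delta_x^2.$$

This is at least a positive multiple of $\sum_xP_i(x+1)\delta_x^2$. There are also $K<\infty$ and $\lambda\in(0,1)$, depending on $P_i$, such that

$$\sqrt{P_i(x)}\,|s(x)-s(0)|\le K\sum_{y<x}\lambda^{x-y}\sqrt{P_i(y+1)}\,|\delta_y|.$$

Young's convolution inequality now bounds $\operatorname{Var}_Ps(X_i)$ by a multiple of $\sum_xP_i(x+1)\delta_x^2$, which proves (5). ∎
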